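# A Short Proof that Gradient Descent Finds the Global Optima of Two-Layer Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Gao, Gu and Ng that gradient descent trains a wide two-layer ReLU³ physics-informed neural network (PINN) to zero loss at a linear rate. The difficulty is that the Jacobian of the residual is discontinuous. We handle it with one second-moment estimate for a mixed Gram matrix, the product of the Jacobians at two different parameter vectors. This estimate replaces the separate analyses of concentration, stability and discretization error. Positive definiteness of the limiting Gram matrices follows by comparing two polynomials. The proof is self-contained, and its only concentration tools are variances and Markov's inequality. It allows a smaller width and a larger learning rate than the original theorem.

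## 1. Introduction

A physics-informed neural network (Raissi et al., 2019) approximates the solution of a partial differential equation (PDE) by minimizing the residuals of the equation at finitely many points. Let $\Gamma\subset\mathbb R^d$ be a bounded domain and write $\mathbf x=(x_0,\dots,x_d)$. Consider the heat equation with bounded data $f$ and $g$,

$$
\begin{aligned}
\mathcal Du:=\frac{\partial u}{\partial x_0}-\sum_{i=1}^d\frac{\partial^2u}{\partial x_i^2}&=f&&\text{in }(0,T)\times\Gamma,\\
u&=g&&\text{on }(\{0\}\times\Gamma)\cup([0,T]\times\partial\Gamma).
\end{aligned}\tag{1}
$$

Take $n=n_1+n_2$ distinct samples $\mathbf x_p$, the first $n_1$ in the interior and the others on the boundary. For a weight $\nu>0$, a network $\phi(\mathbf x;\theta)$ is trained on the loss

$$
\mathcal L(\theta)=\frac1{2n_1}\sum_{p\le n_1}\big(\mathcal D\phi(\mathbf x_p;\theta)-f(\mathbf x_p)\big)^2+\frac\nu{2n_2}\sum_{p>n_1}\big(\phi(\mathbf x_p;\theta)-g(\mathbf x_p)\big)^2.\tag{2}
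$$

This loss is not convex. For wide networks, however, training is governed by a Gram matrix that hardly changes (Jacot et al., 2018). Du et al. (2019) used this to prove global convergence for ReLU regression, and Luo and Yang (2020) treated the gradient flow for linear PDEs.

Gao, Gu and Ng (2023, Theorem 4.5) settled gradient descent on (2) for two-layer ReLU³ networks of width $m$, with both layers trained. They showed that the least eigenvalues $\lambda_0$ and $\widetilde\lambda_0$ of the limiting Gram matrices of the two layers are positive. They then proved that, with probability at least $1-\delta$,

$$
\mathcal L(\theta(t))\le\Big(1-\eta\,\frac{\lambda_0+\widetilde\lambda_0}2\Big)^t\mathcal L(\theta(0))\qquad\text{for all }t\in\mathbb N,\tag{3}
$$

provided that the width and the learning rate satisfy

$$
m=\widetilde\Omega\bigg(\frac{n^2}{(\lambda_0+\widetilde\lambda_0)^2\min\{\lambda_0,\widetilde\lambda_0\}^2\,\delta^3}\bigg),\qquad\eta=\mathcal O(\lambda_0+\widetilde\lambda_0).\tag{4}
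$$

Their Theorem 3.8 is the counterpart for the gradient flow.

Xu et al. (2024) improved both conditions in (4) when the output weights are frozen. Other recent analyses need more smoothness than ReLU³ has. Jin and Wu (2025) assume that the third derivative of the activation is locally Lipschitz, Lyu (2026) assumes a locally Lipschitz Jacobian, and Gao (2026) studies Adam with tanh. Jin and Wu (2026) bound the extreme eigenvalues for rectified powers without a bias. For ReLU regression, Nguyen (2021) has a short proof that draws its rate from the output layer alone, so it does not give the term $\lambda_0$ in (3).

### 1.1. The Contributions

We prove (3) at full strength, in three steps.

- One polynomial argument gives $\lambda_0>0$ and $\widetilde\lambda_0>0$, and treats interior and boundary samples alike (Lemma 3.1).
- One variance computation shows that the mixed Gram matrix is uniformly close to its limit near the initialization (Lemma 3.2).
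- A gradient step multiplies the residual exactly by $I-\eta\bar K$, where $\bar K$ is an average of mixed Gram matrices. Gradient descent (Theorem 4.1) therefore needs no estimate beyond those used for the gradient flow (Theorem 3.4).

The closest earlier simplification that we know is that of Xu et al. (2024, Theorem 3.7). The table compares the three proofs, each with its own lemma numbers.

| Task | Gao et al. (2023) | Xu et al. (2024) | This paper |
|---|---|---|---|
| Positive definiteness | averaged first and third derivatives (Lemmas 3.2, 3.3) | quoted from Gao et al. | Lemma 3.1 |
| Gram matrix at initialization | truncation and Hoeffding (Lemma 3.5) | sub-Weibull concentration (Lemma 3.3) | Lemma 3.2 |
| Gram matrix during training | Lemma 3.6 | Lemma 3.5 | the same lemma |
| Discretization error | six-case Taylor remainder and moment bounds (Lemmas 4.2–4.4) | a further decomposition of the residual | the same lemma |

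Several ingredients are borrowed. From Du et al. (2019) we take the induction that keeps each neuron near its initial value, the estimate for neurons near a kink, and the choice of a point on exactly one kink hyperplane. The exact recursion through an averaged Jacobian is used by Oymak and Soltanolkotabi (2019; 2020). Lee et al. (2019) compare such a product of Jacobians with the limiting kernel for smooth activations. These works estimate the initial matrix and its later perturbation separately.

Our simplification is to compare the mixed matrix directly with its limit, using one envelope per neuron as in classical bracketing arguments (van der Vaart, 1998, Chapter 19). The larger learning rate and the removal of the factor $n^2$ were obtained by Xu et al. for frozen output weights. Here they are by-products.

Section 2 fixes the notation. Sections 3 and 4 treat the gradient flow and gradient descent, and Section 5 concludes. Appendices A, B and C.1 contain the entire proof of the main theorem.

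## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, $\mathbb I$ for an indicator, and $\|\cdot\|$ for the Euclidean and spectral norms. The letter $C$, with or without a subscript, denotes constants depending only on $d$, $\nu$, $\sup|f|$ and $\sup|g|$. These quantities are also hidden in (4).

The setting is that of Gao et al. (2023). The domain is scaled so that $\|\mathbf x\|\le\sqrt3/2$. Hence $\mathbf y=(\mathbf x,1/2)\in\mathbb R^{d+2}$ satisfies $1/2\le\|\mathbf y\|\le1$. The network is

$$
\phi(\mathbf x;\theta)=\frac1{\sqrt m}\sum_{r=1}^ma_r\,\sigma(\mathbf w_r^\top\mathbf y),\qquad\sigma(s)=\max(0,s)^3,
$$

where $\theta=(\theta_1,\dots,\theta_m)$ and $\theta_r=(\mathbf w_r,a_r)\in\mathbb R^{d+3}$. The initial values $\mathbf w_r(0)\sim\mathcal N(0,I)$ and $a_r(0)\sim\mathrm{Unif}\{-1,1\}$ are all independent. We abbreviate $\mathbf z_r=\theta_r(0)$ and note that $\|\mathbf z_r\|\ge1$. A generic neuron is written $\mathbf z=(\mathbf w,a)$, with $\mathbf w=(w_0,\dots,w_{d+1})$.

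The loss is $\mathcal L=\frac12\|\mathbf e\|^2$, where the residual $\mathbf e(\theta)\in\mathbb R^n$ has entries

$$
e_p(\theta)=c_p\Big(\frac1{\sqrt m}\sum_{r=1}^m\psi_p(\theta_r)-b_p\Big),\qquad\psi_p(\mathbf z)=a\,P_p(\mathbf w)\,\mathbb I(\mathbf w^\top\mathbf y_p>0).\tag{5}
$$

Here

$$
\begin{aligned}
p\le n_1:&\quad c_p=\sqrt{1/n_1},&&b_p=f(\mathbf x_p),&&P_p(\mathbf w)=3w_0(\mathbf w^\top\mathbf y_p)^2-6(\mathbf w^\top\mathbf y_p)\textstyle\sum_{i=1}^dw_i^2,\\
p>n_1:&\quad c_p=\sqrt{\nu/n_2},&&b_p=g(\mathbf x_p),&&P_p(\mathbf w)=(\mathbf w^\top\mathbf y_p)^3.
\end{aligned}
$$

Thus $\sum_pc_p^2=1+\nu$. The differential operator enters the proof only through the following property.

**(P)** *Each $P_p$ is a nonzero homogeneous cubic polynomial, divisible by $\mathbf w^\top\mathbf y_p$, with coefficients bounded by $C$.*

With the convention $\sigma'''(s)=6\,\mathbb I(s>0)$ of Gao et al., the gradient of $\psi_p$ is

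$$
\mathbf v_p(\mathbf z)=\mathbb I(\mathbf w^\top\mathbf y_p>0)\,\big(a\nabla P_p(\mathbf w),\,P_p(\mathbf w)\big).\tag{6}
$$

Let $D(\theta)$ be the $m(d+3)\times n$ matrix whose $(r,p)$ block is $c_p\mathbf v_p(\theta_r)/\sqrt m$. The gradient used in training is $\partial\mathcal L/\partial\theta=D(\theta)\mathbf e(\theta)$. We define the *mixed Gram matrix* by

$$
K(\theta',\theta)=D(\theta')^\top D(\theta),\qquad K_{pq}(\theta',\theta)=\frac{c_pc_q}m\sum_{r=1}^m\langle\mathbf v_p(\theta_r'),\mathbf v_q(\theta_r)\rangle.\tag{7}
$$

The following two facts are verified in Appendix A.

**Proposition 2.1.** *(i) Along any absolutely continuous curve $\theta(t)$, the residual is absolutely continuous, and $\frac d{dt}\mathbf e(\theta(t))=D(\theta(t))^\top\dot\theta(t)$ for almost every $t$.*

*(ii) If $\mathbf z=(\mathbf w,a)$, $\|\mathbf z\|\ge1$ and $\|\mathbf z'-\mathbf z\|\le\rho\le1$, then*

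$$
\|\mathbf v_p(\mathbf z')\|\le C\|\mathbf z\|^3,\qquad\|\mathbf v_p(\mathbf z')-\mathbf v_p(\mathbf z)\|\le C\|\mathbf z\|^3\big(\rho+\mathbb I(|\mathbf w^\top\mathbf y_p|\le\rho)\big).\tag{8}
$$

The matrix $K^\infty=\mathbb E\,K(\theta(0),\theta(0))$ does not depend on $m$. It equals $G^\infty+\widetilde G^\infty$, where the two terms come from the $\mathbf w$-component and the $a$-component of (6). Let $\lambda$, $\lambda_0$ and $\widetilde\lambda_0$ be the least eigenvalues of $K^\infty$, $G^\infty$ and $\widetilde G^\infty$. Then

$$
\lambda_0+\widetilde\lambda_0\le\lambda\le\|K^\infty\|\le\operatorname{tr}K^\infty=\sum_pc_p^2\,\mathbb E\|\mathbf v_p(\mathbf z_1)\|^2\le C_0.\tag{9}
$$

## 3. Continuous Time Analysis

The gradient flow is

$$
\dot\theta(t)=-D(\theta(t))\,\mathbf e(\theta(t)).\tag{10}
$$

Its right-hand side is discontinuous. As in Gao et al. (2023), solutions are understood in the weak sense: they are locally absolutely continuous and satisfy (10) almost everywhere. The three lemmas below also serve in Section 4. Their proofs are in Appendix B.

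**Lemma 3.1.** *The eigenvalues $\lambda_0$ and $\widetilde\lambda_0$ are positive.*

The main estimate concerns the convex set

$$
\mathcal B_\rho=\{\theta:\|\theta_r-\mathbf z_r\|\le\rho\text{ for all }r\in[m]\}.
$$

**Lemma 3.2.** *For each $\rho\in(0,1]$ there is a random variable $Z$ with $\mathbb EZ^2\le C(\rho^2+1/m)$ such that*

$$
\|K(\theta',\theta)-K^\infty\|\le Z\qquad\text{for all }\theta,\theta'\in\mathcal B_\rho.
$$

Markov's inequality now gives the single event on which we work.

**Lemma 3.3.** *There is a constant $C_*$ with the following property. Suppose that $\delta\in(0,1)$ and*

$$
m\ge\frac{C_*\log^3(3m/\delta)}{\lambda^4\,\delta^2}.\tag{11}
$$

*Then there are $\rho,\kappa>0$ such that, with probability at least $1-\delta$,*

*(i) $\|K(\theta',\theta)-K^\infty\|\le\lambda/2$ for all $\theta,\theta'\in\mathcal B_\rho$;*

*(ii) $\|\partial\mathcal L(\theta)/\partial\theta_r\|\le\kappa\|\mathbf e(\theta)\|$ for all $\theta\in\mathcal B_\rho$ and $r\in[m]$;*

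*(iii) $2\kappa\|\mathbf e(\theta(0))\|/\lambda<\rho$.*

Inside $\mathcal B_\rho$, part (i) makes the residual decay exponentially. Parts (ii) and (iii) then prevent the parameters from leaving $\mathcal B_\rho$. Appendix B.4 gives the details.

**Theorem 3.4.** *If (11) holds, then with probability at least $1-\delta$ every solution of (10) satisfies*

$$
\mathcal L(\theta(t))\le\exp(-\lambda t)\,\mathcal L(\theta(0))\le\exp\big(-(\lambda_0+\widetilde\lambda_0)t\big)\,\mathcal L(\theta(0))\qquad\text{for all }t\ge0.
$$

**Remark 3.5.** Gao et al. take the existence of a weak solution as given. To guarantee existence, one may let the indicator in (6) take any value in $[0,1]$ when $\mathbf w^\top\mathbf y_p=0$. The right-hand side of (10) is then locally bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has solutions, which continue as long as they stay bounded (Filippov, 1988, §7).

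Theorem 3.4 covers these solutions too. The bounds (8) hold for every relaxed value of $\mathbf v_p(\mathbf z')$, and Lemmas 3.2 and 3.3 use nothing else about it. So Appendix B.4 applies with $D^\top\widehat D$ in place of $K$, where $\widehat D$ is the relaxed matrix.

## 4. Discrete Time Analysis

Now let $t\in\mathbb N$ and write $\mathbf e(t)=\mathbf e(\theta(t))$. Gradient descent is the iteration

$$
\theta(t+1)=\theta(t)-\eta\,D(\theta(t))\,\mathbf e(t).
$$

Integrating Proposition 2.1(i) along the segment from $\theta(t)$ to $\theta(t+1)$ gives

$$
\mathbf e(t+1)=(I-\eta\bar K_t)\,\mathbf e(t),\qquad\bar K_t=\int_0^1K\big((1-s)\theta(t)+s\theta(t+1),\,\theta(t)\big)\,ds.\tag{12}
$$

This identity has no remainder, even when neurons switch on or off during the step. Lemma 3.3(i) applies directly to its integrand. A short induction, given in Appendix C.1, yields the main theorem.

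**Theorem 4.1.** *If (11) holds, then with probability at least $1-\delta$, for every $0<\eta\le1/\|K^\infty\|$ and every $t\in\mathbb N$,*

$$
\mathcal L(\theta(t))\le\Big(1-\frac{\eta\lambda}2\Big)^{2t}\mathcal L(\theta(0))\le\Big(1-\eta\,\frac{\lambda_0+\widetilde\lambda_0}2\Big)^t\mathcal L(\theta(0)).
$$

**Remark 4.2.** Theorems 4.1 and 3.4 contain Theorems 4.5 and 3.8 of Gao et al. (2023). By (9),

$$
\frac1{\lambda^4\delta^2}\le\frac{n^2}{(\lambda_0+\widetilde\lambda_0)^2\min\{\lambda_0,\widetilde\lambda_0\}^2\,\delta^3}.
$$

The symbol $\widetilde\Omega$ in (4) already hides at least three powers of $\log(m/\delta)$, by their equations (84) and (85). So their width condition implies (11). Also by (9), any $\eta\le(\lambda_0+\widetilde\lambda_0)/C_0^2$ satisfies $\eta\le1/C_0\le1/\|K^\infty\|$.

With higher moments in place of variances, the same proof gives a logarithmic dependence on $\delta$ (Appendix C.2). This refinement is not needed for (3).

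**Corollary 4.3.** *In Theorems 3.4 and 4.1, condition (11) may be replaced by*

$$
m\ge C\lambda^{-4}\log^3(3m/\delta)\log^4(3/\delta).
$$

*If the output weights are frozen, the same holds with $G^\infty$ in place of $K^\infty$, and with $\lambda_0$ in place of both $\lambda$ and $\lambda_0+\widetilde\lambda_0$.*

For fixed $d$, this recovers the width and the learning rate of Xu et al. (2024, Theorem 3.7). They also track the dependence on $d$, which we do not.

### 4.1. Generalization to Linear Second-Order PDEs

Let $\mathcal D=\sum_{|\alpha|\le2}\beta_\alpha(\mathbf x)\partial^\alpha$, where $|\beta_\alpha|\le M$ and $M\ge1$. Assume that at each interior sample some coefficient is nonzero. This includes parabolic, elliptic and hyperbolic equations. Define $K^\infty$ and the eigenvalues from the corresponding loss (2).

**Corollary 4.4.** *Lemma 3.1 holds for this operator. Theorems 3.4 and 4.1 hold when the right-hand side of (11) is multiplied by $M^8$.*

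The proof is a rescaling (Appendix C.3). The factor $M^8$ agrees with Corollaries 3.10 and 4.8 of Gao et al. (2023). Our condition on the learning rate remains $\eta\le1/\|K^\infty\|$.

## 5. Conclusion

Global convergence of two-layer ReLU³ PINNs follows from one uniform estimate for the mixed Gram matrix. Allowing two different arguments adds nothing to the proof of that estimate, and it removes the Taylor remainder from the discrete analysis. We have not treated the differently scaled He and LeCun initializations in Corollary 4.7 of Gao et al. (2023). We also do not claim that the power $\lambda^{-4}$ in the width is optimal.

## A. Preparatory Work: Proof of Proposition 2.1

(i) Put $s=\mathbf w^\top\mathbf y_p$ and $s_+=\max(0,s)$. By (P), $aP_p=sQ$ for a polynomial $Q(\mathbf z)$, so $\psi_p=s_+Q$. Along the curve, $s$, $s_+$ and $Q$ are absolutely continuous. Wherever all three are differentiable we have $(s_+)'=\mathbb I(s>0)s'$, because $s_+$ is at a minimum when $s\le0$. Hence

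$$
(s_+Q)'=\mathbb I(s>0)(sQ)'=\langle\mathbf v_p(\mathbf z),\dot{\mathbf z}\rangle
$$

almost everywhere. Now sum over the neurons in (5).

(ii) The entries of $(a\nabla P_p,P_p)$ are homogeneous cubics in $\mathbf z$ with bounded coefficients. On the ball of radius $2\|\mathbf z\|$ about the origin, this map is therefore bounded by $C\|\mathbf z\|^3$ and has Lipschitz constant at most $C\|\mathbf z\|^2\le C\|\mathbf z\|^3$. Since $\|\mathbf y_p\|\le1$, the sign of $\mathbf w^\top\mathbf y_p$ is the same at $\mathbf z$ and $\mathbf z'$ unless $|\mathbf w^\top\mathbf y_p|\le\rho$. Both bounds follow. ∎

## B. Technical Proofs for Section 3

### B.1. Proof of Lemma 3.1

For $\mathbf u\in\mathbb R^n$, let $F(\mathbf w)=\sum_pu_pc_pP_p(\mathbf w)\,\mathbb I(\mathbf w^\top\mathbf y_p>0)$. By (6), with $\mathbf w$ standard Gaussian,

$$
\mathbf u^\top\widetilde G^\infty\mathbf u=\mathbb E\,F(\mathbf w)^2,\qquad\mathbf u^\top G^\infty\mathbf u=\mathbb E\|\nabla F(\mathbf w)\|^2.
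$$

Off the hyperplanes $\mathbf y_p^\perp$, Euler's identity gives $3F=\mathbf w^\top\nabla F$. So if either quadratic form vanishes, then $F=0$ almost everywhere.

The vectors $\mathbf y_p$ are distinct and all have last coordinate $1/2$, so these hyperplanes are distinct. Fix $p$, and choose a ball centered on $\mathbf y_p^\perp$ that meets none of the other hyperplanes. On its two open halves, $F$ is given by two polynomials whose difference is $u_pc_pP_p$. Each of them vanishes almost everywhere on an open set, and hence identically. Since $P_p\ne0$, we get $u_p=0$. Thus $\mathbf u=0$. ∎

### B.2. Proof of Lemma 3.2

Fix $p,q\in[n]$ and put

$$
X_r=\langle\mathbf v_p(\mathbf z_r),\mathbf v_q(\mathbf z_r)\rangle,\qquad Y_r=\|\mathbf z_r\|^6\Big(\rho+\mathbb I(|\mathbf w_r(0)^\top\mathbf y_p|\le\rho)+\mathbb I(|\mathbf w_r(0)^\top\mathbf y_q|\le\rho)\Big).
$$

Each sequence is i.i.d. with second moment at most $C$. Let $\bar X$ and $\bar Y$ be the averages over $r\in[m]$. For $\theta,\theta'\in\mathcal B_\rho$, the bounds (8) give $|\langle\mathbf v_p(\theta'_r),\mathbf v_q(\theta_r)\rangle-X_r|\le CY_r$. Therefore

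$$
|K_{pq}(\theta',\theta)-K^\infty_{pq}|\le c_pc_qZ_{pq},\qquad Z_{pq}:=|\bar X-\mathbb EX_1|+C\bar Y.
$$

We claim that $\mathbb EY_1\le C\rho$. Split $\mathbf w_1(0)$ into its coordinate $\xi\sim\mathcal N(0,1)$ along $\mathbf y_p$ and the independent orthogonal part $\mathbf w^\perp$. As $\|\mathbf y_p\|\ge1/2$,

$$
\|\mathbf z_1\|^6\,\mathbb I(|\mathbf w_1(0)^\top\mathbf y_p|\le\rho)\le(5+\|\mathbf w^\perp\|^2)^3\,\mathbb I(|\xi|\le2\rho).
$$

The right-hand side has expectation at most $C\rho$. The same holds for $q$, which proves the claim. Consequently,

$$
\mathbb EZ_{pq}^2\le C\Big(\frac{\operatorname{Var}X_1+\operatorname{Var}Y_1}m+(\mathbb EY_1)^2\Big)\le C\Big(\frac1m+\rho^2\Big).
$$

Take $Z=(\sum_{p,q}c_p^2c_q^2Z_{pq}^2)^{1/2}$. The lemma follows because the Frobenius norm dominates the spectral norm and $\sum_pc_p^2=1+\nu$. ∎

### B.3. Proof of Lemma 3.3

The random signs $a_r(0)$ make $\psi_p(\mathbf z_1),\dots,\psi_p(\mathbf z_m)$ centered. They are also independent, so

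$$
\mathbb E\|\mathbf e(\theta(0))\|^2=\sum_pc_p^2\big(\mathbb E\psi_p(\mathbf z_1)^2+b_p^2\big)\le C.
$$

A Gaussian integral gives $\mathbb E\sum_r\exp(\|\mathbf z_r\|^2/4)\le Cm$. Put $\ell=\log(3m/\delta)\ge1$. For any fixed $\rho\in(0,1]$, apply Markov's inequality at level $\delta/3$ to these two quantities and to $Z^2$. With probability at least $1-\delta$,

$$
Z^2\le\frac{C_1}\delta\Big(\rho^2+\frac1m\Big),\qquad\|\mathbf e(\theta(0))\|^2\le\frac{C_1}\delta,\qquad\max_r\|\mathbf z_r\|^2\le C_1\ell.\tag{13}
$$

We may assume $C_1\ge C_0^2$. Choose $\rho^2=\lambda^2\delta/(8C_1)$, which lies in $(0,1]$ by Lemma 3.1 and (9). Then (i) holds as soon as $m\ge8C_1/(\lambda^2\delta)$.

For $\theta\in\mathcal B_\rho$, the bounds (8) and (13) and the Cauchy–Schwarz inequality give

$$
\Big\|\frac{\partial\mathcal L(\theta)}{\partial\theta_r}\Big\|=\frac1{\sqrt m}\Big\|\sum_pc_pe_p(\theta)\mathbf v_p(\theta_r)\Big\|\le\kappa\|\mathbf e(\theta)\|,\qquad\kappa:=C_2\sqrt{\ell^3/m}.
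$$

This is (ii). Finally, (iii) holds as soon as $m>32C_1^2C_2^2\,\ell^3/(\lambda^4\delta^2)$. Since $\lambda\le C_0$, both conditions on $m$ follow from (11) when $C_*$ is large enough. ∎

### B.4. Proof of Theorem 3.4

Work on the event of Lemma 3.3. Let $\tau\le\infty$ be the first time at which $\max_r\|\theta_r(t)-\mathbf z_r\|=\rho$. By Proposition 2.1(i) and Lemma 3.3(i), for almost every $t<\tau$,

$$
\frac d{dt}\|\mathbf e\|^2=-2\,\mathbf e^\top K(\theta,\theta)\,\mathbf e\le-\lambda\|\mathbf e\|^2.
$$

This gives the stated decay up to time $\tau$. If $\tau$ were finite, parts (ii) and (iii) would give, for every $r$,

$$
\|\theta_r(\tau)-\mathbf z_r\|\le\kappa\|\mathbf e(\theta(0))\|\int_0^\infty\exp(-\lambda t/2)\,dt<\rho,
$$

which contradicts the definition of $\tau$. ∎

## C. Technical Proofs for Section 4

### C.1. Proof of Theorem 4.1

Work on the event of Lemma 3.3, and put $\gamma=1-\eta\lambda/2\in[1/2,1)$. We show by induction that

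$$
\theta(t)\in\mathcal B_\rho\qquad\text{and}\qquad\|\mathbf e(t)\|\le\gamma^t\|\mathbf e(0)\|.
$$

Both statements hold at $t=0$. Suppose that they hold up to time $t$. By (ii) and (iii), for every $r$,

$$
\|\theta_r(t+1)-\mathbf z_r\|\le\eta\kappa\sum_{j=0}^t\gamma^j\|\mathbf e(0)\|\le\frac{2\kappa\|\mathbf e(0)\|}\lambda<\rho.
$$

So $\theta(t+1)\in\mathcal B_\rho$, and by convexity the whole segment in (12) lies in $\mathcal B_\rho$. Part (i) gives $\|\bar K_t-K^\infty\|\le\lambda/2$. Since $\eta\le1/\|K^\infty\|$,

$$
\|I-\eta\bar K_t\|\le\|I-\eta K^\infty\|+\frac{\eta\lambda}2=1-\eta\lambda+\frac{\eta\lambda}2=\gamma.
$$

By (12), $\|\mathbf e(t+1)\|\le\gamma\|\mathbf e(t)\|$, which completes the induction. Squaring gives the first inequality of the theorem. The second follows from $\gamma^2\le\gamma$ and (9). ∎

### C.2. Proof of Corollary 4.3

We use the Marcinkiewicz–Zygmund inequality in the following form (Ren and Liang, 2001). For i.i.d. variables $U_1,\dots,U_m$ with average $\bar U$, and for $k\ge2$,

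$$
\|\bar U-\mathbb EU_1\|_{L^k}\le C\sqrt{k/m}\,\|U_1\|_{L^k}.
$$

Take $k=2\log(3/\delta)$. Gaussian moments bound the $L^k$ norms of $X_1$ and $Y_1$ by $Ck^3$, and that of $\psi_p(\mathbf z_1)$ by $Ck^{3/2}$. Hence

$$
\|Z_{pq}\|_{L^k}\le C\big(\rho+k^{7/2}/\sqrt m\big),\qquad\|e_p(\theta(0))/c_p\|_{L^k}\le Ck^2.
$$

The triangle inequality in $L^{k/2}$ gives the same bounds for $Z$ and $\|\mathbf e(\theta(0))\|$. A random variable exceeds three times its $L^k$ norm with probability at most $3^{-k}\le\delta/3$. So the first two bounds in (13) may be replaced by

$$
Z\le C\big(\rho+k^{7/2}/\sqrt m\big),\qquad\|\mathbf e(\theta(0))\|\le Ck^2.
$$

Let $\rho$ be a small constant multiple of $\lambda$, and keep $\kappa$ as before. Parts (i)–(iii) of Lemma 3.3 then hold if $m\ge Ck^7/\lambda^2$ and $m\ge C\ell^3k^4/\lambda^4$. The stated width implies both conditions, since $k\le2\ell$ and $\lambda\le C_0$.

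If the output weights are frozen, delete the last component of $\mathbf v_p$ in (6). Then $K^\infty$ becomes $G^\infty$, and every step is unchanged. ∎

### C.3. Proof of Corollary 4.4

For interior samples, (5) now holds with

$$
P_p(\mathbf w)=\sum_{|\alpha|\le2}\frac{3!}{(3-|\alpha|)!}\,\beta_\alpha(\mathbf x_p)\,w_0^{\alpha_0}\cdots w_d^{\alpha_d}\,(\mathbf w^\top\mathbf y_p)^{3-|\alpha|}.
$$

This homogeneous cubic is divisible by $\mathbf w^\top\mathbf y_p$. It is nonzero because $w_0,\dots,w_d,\mathbf w^\top\mathbf y_p$ are independent linear coordinates. Hence the polynomials $P_p/M$, $p\in[n]$, satisfy (P), and our results apply to the residual $\mathbf e/M$. Its limiting Gram matrix is $K^\infty/M^2$, which produces the factor $M^8$ in (11).

Gradient descent on $\mathcal L$ with step $\eta$ is gradient descent on $\mathcal L/M^2$ with step $M^2\eta$. The two flows differ by the same rescaling of time. The rates and the condition on $\eta$ are therefore as stated. ∎
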